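\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\OU}{\mathcal{O}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
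\newcommand{\avg}{\frac1T\sum_{t=1}^T}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Approximability of Dictionary Learning]{On the Approximability of Error Constrained Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given signals in $\R^n$, the error constrained dictionary learning problem asks for $K$ atoms that encode every signal within a prescribed tolerance at the least average $\ell_1$ cost. We determine how well this optimum can be approximated in polynomial time, on arbitrary data, when the number of atoms may grow by a factor polynomial in $n$. A simple algorithm that turns dual solutions of the encoding problem into atoms meets every error constraint, uses $n+\lceil K\sqrt n\rceil$ atoms, and has expected cost at most $3n^{1/4}$ times the optimum. Under the bipartite planted clique conjecture, no polynomial time algorithm attains the ratio $n^{1/4-\gamma}$ with $n^cK$ atoms, for any constants $\gamma>0$ and $c$, even on noiseless data. The lower bound follows from a construction of $n^{1/2+\gamma}$-sparse signals that are computationally indistinguishable from white noise.
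\end{abstract}

\maketitle

\section{Introduction}

In a linear inverse problem (LIP) one is given a vector $x$ and a linear map $D$, and looks for a simple $f$ such that $Df$ is close to $x$. When simple means sparse, the standard method is to minimize $\norm{f}_1$ subject to $\norm{x-Df}_2\leq\epsilon$. This problem is convex, and its recovery properties are well understood \cite{Don06,CRT06,CRPW12}.

In many applications the map has to be chosen as well. Its columns are then called \emph{atoms}, and the map is called a \emph{dictionary}. Let $\Dset_K$ be the set of $n\times K$ matrices whose columns have Euclidean norm at most $1$. Given signals $x_1,\dots,x_T\in\R^n$ and tolerances $\epsilon_t\geq0$, the \emph{error constrained dictionary learning problem} is
\begin{equation}\label{eq:DL}
\begin{cases}
\begin{aligned}
&\operatorname*{minimize}_{D\in\Dset_K,\ (f_t)_t}&&\avg\norm{f_t}_1\\
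&\text{subject to}&&\norm{x_t-Df_t}_2\leq\epsilon_t\quad\text{for }t=1,\dots,T.
\end{aligned}
\end{cases}
\end{equation}
Sheriff and Chatterjee \cite{SC19} developed the convex duality of LIPs with this problem in view. They pointed out that no algorithm is known to solve \eqref{eq:DL} provably, and they used duality to derive an alternating scheme for it. The problem is not convex, however, and their analysis does not compare the resulting dictionary with an optimal one. We ask how close to the global optimum an efficient algorithm can get.

Most guarantees in dictionary learning assume that the data come from a random sparse model. Under such models the generating dictionary is a local minimizer of the $\ell_1$ criterion \cite{GS10,GWW11}, and it can be recovered efficiently in several regimes \cite{SWW12,AGM14,AAJN16,BKS15}. Much less is known for arbitrary data. Local optimality conditions are studied in \cite{GS10,Dor26}. Formulations that count nonzero coefficients are NP-hard \cite{Til15,RTL15}, but those results do not cover the $\ell_1$ objective. Hazan and Ma \cite{HM16} compete with the best dictionary by means of a different kind of decoder.

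The closest algorithmic result is due to Bhaskara and Tai \cite{BT19}. If the data have a sparse factorization with bounded coefficients, they find one with polynomially more atoms and polynomially denser codes, at the price of an additive increase in the total squared error. A related guarantee for convex hulls is given in \cite{BHR16}. These methods relax the error constraints. For \eqref{eq:DL} itself we know of no earlier bound that improves on the exponent of the trivial ratio $\sqrt n$, which any orthonormal basis attains.

We show that the correct exponent is $1/4$ when the number of atoms may grow by a factor polynomial in $n$.
\begin{itemize}[leftmargin=*]
\item The algorithm repeatedly picks a signal with probability proportional to its current cost and appends the normalized dual solution of its LIP to the dictionary. After $\lceil K\sqrt n\rceil$ steps it is within a factor $3n^{1/4}$ of the best dictionary with $K$ atoms (Theorem \ref{thm:upper}). Nothing is assumed about the data.
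\item Under the bipartite planted clique conjecture of \cite{BB20}, the exponent cannot be lowered, even with $n^cK$ atoms and a large extra error (Theorem \ref{thm:lower}). The reason is that signals with slightly more than $\sqrt n$ nonzero coefficients can be pseudorandom (Theorem \ref{thm:pseudo}).
\end{itemize}
There is also a dimension free form of both statements. If a small extra error is allowed, an optimal cost $\Lambda$ can be turned efficiently into a cost $O(\Lambda^2)$, and the exponent $2$ is optimal.

Several ingredients have precedents. Sampling in proportion to cost is the seeding rule of $k$-means++ \cite{AV07,ADK09}. Growing a dictionary with the help of dual information appears in \cite{BMP08}. The observation that vectors correlated with one hidden atom are correlated with each other is central to \cite{BT19}. Planted clique reductions for sparse estimation go back to \cite{BR13}, and we pass from graphs to Gaussian matrices as in \cite{MW15,BBH18}. Our Lemma \ref{lem:amplify} is a Gaussian variant of the hardness amplification in \cite{HS24,NR25}, and hiding structure by matching moments is familiar from \cite{DKS17,NR25}. The main new step in the lower bound is an operation that mixes a batch of atoms into the data. It is so hard to detect that it can be repeated until essentially none of the original noise is left.

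Section \ref{sec:main} states the problem and the results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conclusion} records what remains open. Throughout, $\norm{\cdot}$ is the Euclidean norm and $u_+=\max\{u,0\}$.

\section{Formal problem statement and main results}\label{sec:main}

We use the encoding cost of \cite{SC19}, which includes a regularization parameter $\delta\geq0$:
\begin{equation}\label{eq:LIP}
C_\delta(D,x,\epsilon)\coloneqq
\begin{cases}
\begin{aligned}
&\min_{\mathsf c,\,f}&&\mathsf c\\
&\text{subject to}&&\norm{f}_1\leq\mathsf c,\qquad\norm{x-Df}\leq\epsilon+\delta\mathsf c.
\end{aligned}
\end{cases}
\end{equation}
The cost is $+\infty$ if the constraints cannot be met. For given data $(x_t,\epsilon_t)_t$ let
\[
J_\delta(D)\coloneqq\avg C_\delta(D,x_t,\epsilon_t),\qquad
\OPT_K\coloneqq\inf_{D\in\Dset_K}J_0(D).
\]
Thus $\OPT_K$ is the value of \eqref{eq:DL}. We assume that $\norm{x_t}>\epsilon_t$ for some $t$, since otherwise every dictionary has cost zero. The dual of \eqref{eq:LIP} is
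\begin{equation}\label{eq:dual}
\begin{cases}
\begin{aligned}
&\max_\lambda&&\ip{\lambda}{x}-\epsilon\norm{\lambda}\\
&\text{subject to}&&\norm{D^\top\lambda}_\infty+\delta\norm{\lambda}\leq1.
\end{aligned}
\end{cases}
\end{equation}

\subsection{Main results and discussion}

\subsubsection{An approximation algorithm}

\begin{algo}\label{alg}
If $\delta=0$, let $D_0=I_n$ and $R=\sqrt n$. If $\delta>0$, let $D_0$ be the empty dictionary and $R=1/\delta$. For $j=1,\dots,m$:
\begin{enumerate}[label=(\arabic*)]
\item draw an index $t_j$, choosing $t$ with probability proportional to $C_\delta(D_{j-1},x_t,\epsilon_t)$;
\item let $\lambda_j$ solve \eqref{eq:dual} for $(D_{j-1},x_{t_j},\epsilon_{t_j})$;
\item obtain $D_j$ by appending the atom $\lambda_j/\norm{\lambda_j}$ to $D_{j-1}$.
\end{enumerate}
\end{algo}

The algorithm does not use $K$, and its output competes with dictionaries of all sizes at once.

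\begin{theorem}\label{thm:upper}
Let the data and $\delta\geq0$ be arbitrary. Let $D^*\in\Dset_K$, and for each $t$ let $(\mathsf c_t^*,f_t^*)$ be feasible in \eqref{eq:LIP} for $(D^*,x_t,\epsilon_t)$. Then for every $m\geq1$,
\begin{equation}\label{eq:oracle}
\EE J_\delta(D_m)\leq2\big(\sqrt R+\delta R\big)\,\avg\mathsf c_t^*
+R\sqrt{\frac Km}\;\avg\norm{f_t^*}.
\end{equation}
In particular:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item If $\delta=0$, then $\EE J_0(D_m)\leq\big(2n^{1/4}+\sqrt{nK/m}\big)\OPT_K$. For $m=\lceil K\sqrt n\rceil$ this gives
\[
\EE J_0(D_m)\leq3n^{1/4}\,\OPT_K.
\]
\item If $0<\delta\leq1$ and $m=\lceil K/\delta\rceil$, then $\EE J_\delta(D_m)\leq5\delta^{-1/2}\inf_{D\in\Dset_K}J_\delta(D)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:free}
Suppose that \eqref{eq:DL} has a feasible point whose codes have average $\ell_1$ norm at most $\Lambda$ and average Euclidean norm at most $\Gamma$. Let $0<\eta\leq\Lambda$, and run Algorithm \ref{alg} with $\delta=\eta^2/(64\Lambda^2)$ and $m=\lceil4K\Gamma^2/\eta^2\rceil$. Then $D_m$ has $m$ atoms, and its codes from \eqref{eq:LIP} satisfy
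\[
\EE\,\avg\big(\norm{x_t-D_mf_t}-\epsilon_t\big)_+\leq\eta,
\qquad
\EE\,\avg\norm{f_t}_1\leq\frac{64\Lambda^2}{\eta}.
\]
\end{corollary}

\begin{remark}
The algorithm solves $mT$ second order cone programs. Exact solutions are not needed. One may use feasible points of \eqref{eq:dual} whose values are at least $1-\eta$ times optimal, and sample in proportion to those values. The proof then gives \eqref{eq:oracle} with an extra factor $1/(1-\eta)$, and the running time is polynomial. Keeping the best of several runs turns the bound in expectation into a bound with high probability, at the price of a factor $2$.
\end{remark}

\subsubsection{A matching lower bound}

In the \emph{bipartite planted clique} problem with parameters $(n,N,a,M)$ one observes a matrix in $\{-1,1\}^{n\times N}$. Under the null hypothesis its entries are independent and uniform. Under the alternative, a uniformly random submatrix with $a$ rows and $M$ columns of such a matrix is overwritten with $+1$. We use the following conjecture of Brennan and Bresler \cite{BB20}, in a weak form.

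\begin{assumption}\label{ass:BPC}
Let $N$ and $n$ be polynomially related, and let $a=o(\sqrt n)$ and $M=o(\sqrt N)$. For every randomized polynomial time test for this problem, the sum of the two error probabilities has positive limit inferior as $n\to\infty$.
\end{assumption}

Evidence for the conjecture comes from low degree and statistical query lower bounds \cite{BB20,FGR17}. We need it with $N$ a large power of $n$, and we do not know how to derive that case from the ordinary planted clique conjecture.\footnote{As is customary, we describe reductions with real arithmetic and exact sampling. Algorithms read their input to polynomially many bits. Carrying out the reductions at a higher polynomial precision, and cutting off rejection sampling after polynomially many trials, changes the probabilities below by exponentially small amounts.}

By \emph{white noise} we mean a sequence of $T$ independent uniform points of the unit sphere $\Sph$.

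\begin{theorem}\label{thm:pseudo}
Suppose that Assumption \ref{ass:BPC} holds. Let $\gamma\in\,]0,1/4[$ and let $b\geq1$ be an integer. There are powers $K\geq n$ and $T=n^bK$ of $n$, with exponents depending only on $\gamma$ and $b$, and a polynomial time sampler of unit vectors $x_1,\dots,x_T$, a dictionary $D\in\Dset_K$ and codes $f_1,\dots,f_T$, with the following properties for large $n$.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item For every $t$ we have $\EE\norm{f_t}^2\leq5$. With probability $1-o(1)$, every $f_t$ has at most $n^{1/2+\gamma}$ nonzero entries and satisfies $\norm{x_t-Df_t}\leq\exp(-n^{\gamma/20})$.
\item For every randomized polynomial time test, the probabilities of accepting $(x_t)_t$ and of accepting white noise differ by at most $1/n$ once $n$ is large enough.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:BPC} holds. Let $\gamma\in\,]0,1/4[$ and let $c\geq0$ be an integer. Given unit vectors $x_1,\dots,x_T\in\R^n$ and an integer $K\geq n$, no randomized polynomial time algorithm performs either of the following tasks with probability at least $1/2$ on every input.
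\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Return a dictionary $D$ with at most $n^cK$ atoms, and codes such that
\[
\avg\norm{x_t-Df_t}\leq\frac12,\qquad\avg\norm{f_t}_1\leq n^{1/4-\gamma}\,\OPT_K,
\]
where $\OPT_K$ is computed with all $\epsilon_t=0$.
\item Given also a number $\Lambda$ for which the hypothesis of Corollary \ref{cor:free} holds with $\Gamma=8$ and all $\epsilon_t=0$, return at most $\Lambda^cK$ atoms, and codes with average error at most $1/2$ and average $\ell_1$ norm at most $\Lambda^{2-\gamma}$.
\end{enumerate}
This remains true when $K$ and $T$ are bounded by a suitable fixed power of $n$.
\end{theorem}

\begin{remark}
Raising the tolerances can only lower $\OPT_K$. Part (i) therefore excludes the ratio $n^{1/4-\gamma}$ in \eqref{eq:DL} for every common tolerance in $[0,1/2]$, including the noiseless problem of \cite{GS10,GWW11}. The case $c=0$ covers algorithms that must return $K$ atoms.
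\end{remark}

\subsection{The square root barrier}
Several algorithms for overcomplete dictionaries stop working near sparsity $\sqrt n$ \cite{AGM14}. The results above show that this is a computational threshold when the number of samples per atom is a fixed power of $n$. Let $K\geq n$ and $n^2K\leq T\leq n^{O(1)}$. Suppose that unit signals have exact codes with at most $n^{1/2-\gamma}$ nonzero entries and bounded average Euclidean norm. Theorem \ref{thm:upper} then finds $O(K\sqrt n)$ atoms with cost $O(n^{1/2-\gamma/2})$. By Lemma \ref{lem:noise} below, white noise has no such dictionary, so all data of this kind can be told apart from noise. At sparsity $n^{1/2+\gamma}$ this is impossible by Theorem \ref{thm:pseudo}.

In the hard instances $K$ is a large power of $n$ and $T$ is far below $K^2$. They do not rule out methods such as \cite{BKS15}, which pass the barrier with mild overcompleteness and more samples.

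\subsection{Other formulations}
The most common variant of \eqref{eq:DL} replaces the constraints by a quadratic penalty \cite{MBPS10}. More generally, let the cost of the $t$-th sample be
\begin{equation}\label{eq:general}
\inf_f\ \norm{f}_1+\mathcal L_t(Df),
\end{equation}
where $\mathcal L_t:\R^n\to[0,+\infty]$ is proper, closed and convex. This also covers signals observed only through linear measurements. Theorem \ref{thm:upper}(i) holds for all such costs, and its exponent is optimal for the quadratic penalty; see Remarks \ref{rem:general} and \ref{rem:generallower}.

One may also minimize the expected cost under a distribution, as in \cite{SC19}. The proof of Theorem \ref{thm:upper} applies with expectations in place of averages, provided that step (1) samples from the distribution reweighted by the current cost. For unit signals, $\delta=0$ and tolerances at most $1/2$, that cost lies in $[1/2,\sqrt n]$. Rejection sampling then needs at most $2\sqrt n$ draws per atom on average. This gives a one pass algorithm that attains the ratio $3n^{1/4}$ for the population problem from an expected $O(Kn)$ samples. The lower bound concerns the finite sample problem only.

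\section{Theory and proofs}\label{sec:proofs}

\subsection{Dual solutions as atoms}

The first lemma is a case of the duality theorem of \cite{SC19}. We include its short proof.

\begin{lemma}\label{lem:duality}
If $\delta>0$ or the columns of $D$ span $\R^n$, then the maximum in \eqref{eq:dual} is attained and equals $C_\delta(D,x,\epsilon)$.
\end{lemma}

\begin{proof}
Let $S=\{Df+e:\norm{f}_1\leq1,\ \norm{e}\leq\delta\}$. The cost is the least $\mathsf c\geq0$ for which $\mathsf cS$ meets the ball of radius $\epsilon$ about $x$. The support function of $S$ is $\norm{D^\top\lambda}_\infty+\delta\norm{\lambda}$, so the feasible set of \eqref{eq:dual} is the polar $S^\circ$. It is compact because $0$ is interior to $S$. Hence
\[
C_\delta(D,x,\epsilon)=\min_{\norm{y-x}\leq\epsilon}\ \max_{\lambda\in S^\circ}\ip{\lambda}{y},
\]
and the minimax theorem gives the claim.
\end{proof}

Each new atom constrains all later dual solutions, and forces them to be nearly orthogonal to it. The next lemma shows that few such vectors can be strongly correlated with a given direction.\foot{}
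The argument is the usual one for almost orthogonal systems, as in the Johnson bound.

\begin{lemma}\label{lem:packing}
Suppose that $\norm{\lambda_j}\leq R$ for $j\leq m$, and that $|\ip{\lambda_i}{\lambda_j}|\leq R$ for $i\neq j$. Then every $d$ with $\norm d\leq1$ satisfies
\[
\sum_{j=1}^m\big(|\ip{\lambda_j}{d}|-\sqrt R\big)_+^2\leq R^2.
\]
\end{lemma}

\begin{proof}
Let $y_j=(|\ip{\lambda_j}{d}|-\sqrt R)_+$, and let $s_j$ be the sign of $\ip{\lambda_j}{d}$. Then
\[
\norm y^2+\sqrt R\norm y_1=\Big\langle\sum_js_jy_j\lambda_j,\,d\Big\rangle
\leq\big(R^2\norm y^2+R\norm y_1^2\big)^{1/2}\leq R\norm y+\sqrt R\norm y_1.
\]
Therefore $\norm y\leq R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every $\lambda$ that is dual feasible for one of the $D_j$ has $\norm\lambda\leq R$. Indeed, $\norm\lambda_\infty\leq1$ if $\delta=0$, and $\delta\norm\lambda\leq1$ otherwise. A sampled signal has positive cost, so $\lambda_j\neq0$. For $i<j$ the vector $\lambda_i/\norm{\lambda_i}$ is a column of $D_{j-1}$, and so $|\ip{\lambda_i}{\lambda_j}|\leq\norm{\lambda_i}\leq R$. Let $d_1^*,\dots,d_K^*$ be the columns of $D^*$, and define
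\[
B(\lambda)\coloneqq\Big(\sum_{k=1}^K\big(|\ip{\lambda}{d_k^*}|-\sqrt R\big)_+^2\Big)^{1/2}.
\]
By Lemma \ref{lem:packing} and the Cauchy--Schwarz inequality, every run satisfies
\begin{equation}\label{eq:budget}
\sum_{j=1}^mB(\lambda_j)\leq R\sqrt{Km}.
\end{equation}

Fix $j$ and condition on the first $j-1$ steps. Let $\mathsf c_t$ be the current cost of $x_t$, and let $\lambda^{(t)}$ be its dual solution. By Lemma \ref{lem:duality} and the feasibility of $(\mathsf c_t^*,f_t^*)$,
\begin{equation}\label{eq:onesample}
\mathsf c_t=\ip{\lambda^{(t)}}{x_t}-\epsilon_t\norm{\lambda^{(t)}}
\leq\ip{\lambda^{(t)}}{D^*f_t^*}+\delta R\,\mathsf c_t^*
\leq u_t+v_tB(\lambda^{(t)}),
\end{equation}
where $u_t=(\sqrt R+\delta R)\mathsf c_t^*$ and $v_t=\norm{f_t^*}$. Since $\mathsf c_t-u_t$ is also at most $\mathsf c_t$, it is at most $\big(v_t\mathsf c_tB(\lambda^{(t)})\big)^{1/2}$.

Let $J,U,V$ be the averages of $\mathsf c_t,u_t,v_t$. Let $\bar B=\sum_t\mathsf c_tB(\lambda^{(t)})/\sum_t\mathsf c_t$, which is the conditional expectation of $B(\lambda_j)$. The Cauchy--Schwarz inequality gives
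\[
J-U\leq(VJ\bar B)^{1/2}\leq\tfrac12(J+V\bar B),
\]
that is, $J\leq2U+V\bar B$. Adding atoms never raises the cost, so
\[
\EE J_\delta(D_m)\leq\EE J_\delta(D_{j-1})\leq2U+V\,\EE B(\lambda_j).
\]
Averaging over $j$ and using \eqref{eq:budget} proves \eqref{eq:oracle}. Assertions (i) and (ii) follow from $\norm{f_t^*}\leq\mathsf c_t^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
Apply \eqref{eq:oracle} with $\mathsf c_t^*=\norm{f_t^*}_1$. This gives
\[
\delta\,\EE J_\delta(D_m)\leq4\sqrt\delta\,\Lambda+\Gamma\sqrt{K/m}\leq\eta.
\]
The average excess error is at most $\delta J_\delta(D_m)$, and the average $\ell_1$ norm is at most $J_\delta(D_m)$.
\end{proof}

\begin{remark}\label{rem:general}
For \eqref{eq:general}, take $\delta=0$ and replace the objective of \eqref{eq:dual} by $\inf_y\{\ip\lambda y+\mathcal L_t(y)\}$. Fenchel duality gives the analogue of Lemma \ref{lem:duality}. Choosing $y=D^*f_t^*$ gives the final bound in \eqref{eq:onesample}, with $\mathsf c_t^*=\norm{f_t^*}_1+\mathcal L_t(D^*f_t^*)$. The rest of the proof is unchanged.
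\end{remark}

\subsection{Tests with small variance have small advantage}

We turn to Theorem \ref{thm:pseudo}. The sampler will start from white noise and mix in atoms in $L$ successive moves. To compare the result with white noise, we need the advantage of any test against one move to be much smaller than $1/L$. This subsection reduces that task to a variance calculation.

Decreasing $\gamma$ if necessary in the applications, we treat it as a fixed computable constant. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
\kappa=\gamma/10,\qquad\rho=n^{-\kappa},\qquad a=\lceil n^{1/2-2\kappa}\rceil,\qquad\alpha=\tfrac12\rho^3\sqrt a,\\
Q=\Big\lceil\frac{b+5}{2\kappa}\Big\rceil,\qquad G=n^{5Q},\qquad M=n^{b+1}G,\qquad N=nM^2,\qquad T=N^3.
\end{gathered}
\end{equation}
For irrational $\gamma$, any rational $\kappa\in[\gamma/11,\gamma/10]$ works equally well. Note that $n^{1/2-8\kappa}/4\leq\alpha^2\leq\sqrt n$. From now on $n$ is large.

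Let $\GG_s$ be the law of $W+s\one_A\one_B^\top$. Here $W$ is a standard Gaussian $n\times N$ matrix, and $A$ and $B$ are independent uniform sets of $a$ rows and $M$ columns.

\begin{lemma}\label{lem:gaussian}
Under Assumption \ref{ass:BPC}, no polynomial time test distinguishes $\GG_0$ from $\GG_\rho$ with error tending to zero along a subsequence.
\end{lemma}

\begin{proof}
Let $\varphi_s$ be the density of $\mathcal N(s,1)$. In a sign matrix, independently replace each $+1$ by a sample from $\varphi_\rho$, and each $-1$ by a sample from the density proportional to $(2\varphi_0-\varphi_\rho)_+$. The function $2\varphi_0-\varphi_\rho$ is negative only to the right of $(\log2)/\rho$, so its negative part has mass $\exp(-\Omega(\rho^{-2}))$. A uniform sign is therefore mapped to $\varphi_0$ up to this total variation error. The two hypotheses of Assumption \ref{ass:BPC} are mapped to $\GG_0$ and $\GG_\rho$ up to the error $nN\exp(-\Omega(\rho^{-2}))=o(1)$.
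\end{proof}

Let $\OU_\tau\psi(Z)=\EE\,\psi(\tau Z+\sqrt{1-\tau^2}\,W)$ be the Gaussian noise operator. It multiplies the Hermite component of degree $k$ by $\tau^k$. We use the hypercontractive inequality of Nelson \cite{Nel73} and its reverse form due to Borell \cite{Bor82}, in the following cases. With all expectations taken under $\GG_0$,
\begin{equation}\label{eq:hyper}
\norm{\OU_\tau\psi}_{L^{1+\tau^{-2}}}\leq\norm\psi_{L^2},
\qquad
\EE\big[(\OU_{1/2}\theta)^{-1}\big]\leq\big(\EE\sqrt\theta\,\big)^{-2}\quad\text{for }\theta\geq0.
\end{equation}

\begin{lemma}\label{lem:amplify}
Suppose that Assumption \ref{ass:BPC} holds. Let $\psi(Z)$ be the acceptance probability of a randomized polynomial time test, and let $\zeta$ be a fixed negative integer power of $n$. If the standard deviation of $\psi$ under $\GG_0$ is at most $\zeta/8$ for all large $n$, then
\[
\big|\EE_{\GG_{\rho^2/2}}\psi-\EE_{\GG_0}\psi\big|<\zeta\quad\text{for all large }n.
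\]
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for infinitely many $n$, and restrict to those $n$. Randomly permuting the rows and columns of the input preserves both expectations and does not increase the variance. We may therefore assume that $\psi$ is invariant under these permutations.

Let $g=\OU_\rho\psi-\EE_{\GG_0}\psi$. Then $|g|\leq1$ and $|\EE_{\GG_{\rho/2}}g|\geq\zeta$. Together with \eqref{eq:hyper} and Markov's inequality, this yields
\[
\GG_{\rho/2}\big(|g|\geq\zeta/2\big)\geq\zeta/2,
\qquad
\GG_0\big(|g|\geq\zeta/4\big)\leq2^{-\rho^{-2}}.
\]
Polynomially many runs of the test estimate $g(Z)$ to within $\zeta/8$, except with probability $2^{-n}$. Let $\Theta$ be the test that accepts if this estimate has absolute value at least $3\zeta/8$, and let $\theta(Z)$ be its acceptance probability. The function $\theta$ is again permutation invariant. Hence, for every fixed $P=\one_A\one_B^\top$,
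\[
\EE\,\theta(W+\rho P/2)\geq\zeta/4,\qquad\EE\,\theta(W)\leq2^{-\rho^{-2}}+2^{-n}.
\]

Put $\theta_P=\theta(\,\cdot+\rho P/2)$, so that $(\OU_{1/2}\theta)(W+\rho P)=(\OU_{1/2}\theta_P)(W)$. Since $\sqrt{\theta_P}\geq\theta_P$, the second inequality of \eqref{eq:hyper} gives $\EE_{\GG_\rho}[(\OU_{1/2}\theta)^{-1}]\leq16/\zeta^2$. Thus $\OU_{1/2}\theta\geq\zeta^2/(16n)$ with probability at least $1-1/n$ under $\GG_\rho$.

Given $Z$, run $\Theta$ on $16n^2/\zeta^2$ inputs $(Z+\sqrt3\,W')/2$, each with a fresh Gaussian matrix $W'$. Accept if any run accepts. Under $\GG_\rho$ this happens with probability at least $1-1/n-e^{-n}$. Under $\GG_0$ it happens with probability $o(1)$, by a union bound. This contradicts Lemma \ref{lem:gaussian}.
\end{proof}

\subsection{Batches of atoms with vanishing low moments}

Mixing one atom into several signals creates correlations between pairs of them, and these would accumulate over the moves. We suppress them by using a batch of atoms whose low moments are those of the uniform distribution. The reduction does not know the planted direction, so the batch is obtained by applying known rotations to that direction.

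We recall some standard facts \cite{SW71}. Let $\mathcal H_q$ be the space of real spherical harmonics of degree $q$, and let $h_q\leq n^q$ be its dimension. Let $Y_q:\Sph\to\R^{h_q}$ list a basis that is orthonormal for the uniform probability measure. The identity $Y_q(Ux)=\pi_q(U)Y_q(x)$ defines an orthogonal representation $\pi_q$ of $O(n)$. These representations are absolutely irreducible and pairwise inequivalent. By Schur orthogonality, the functions $\sqrt{h_q}\,\pi_q(U)_{ij}$ with $q\geq1$ are orthonormal and have mean zero under Haar measure.

\begin{lemma}\label{lem:design}
One can sample, in expected polynomial time, matrices $U_1,\dots,U_G\in O(n)$ and probability weights $w_1,\dots,w_G$ such that the numbers
\[
\omega_q\coloneqq\frac1{h_q}\,\EE\,\Big\lVert\sum_{g=1}^Gw_g\pi_q(U_g)\Big\rVert_F^2
\]
satisfy $\omega_q=0$ for $1\leq q\leq Q$, and $\omega_q\leq20/G$ for $q>Q$.
\end{lemma}

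\begin{proof}
Let $\xi(U)\in\R^H$ list the functions $\sqrt{h_q}\,\pi_q(U)_{ij}$ with $1\leq q\leq Q$. It can be computed in time $n^{O(Q)}$. We have $H\leq2n^{2Q}$, so $G\geq64H^2$. Moreover, $\norm{\xi(U)}^2=H$ for every $U$.

Draw independent Haar matrices $U_g$, and put
\[
\bar\xi=\frac1G\sum_g\xi(U_g),\qquad\Sigma=\frac1G\sum_g\xi(U_g)\xi(U_g)^\top.
\]
Then $\EE\norm{\bar\xi}^2=H/G$ and $\EE\norm{\Sigma-I}_F^2\leq H^2/G$. Hence the event
\[
\mathcal E=\big\{\norm{\bar\xi}^2\leq4H/G,\ \norm{\Sigma-I}_F\leq1/2\big\}
\]
has probability at least $1/2$. We repeat the draw until $\mathcal E$ occurs.

On $\mathcal E$, the vector $\beta=\Sigma^{-1}\bar\xi$ satisfies $H\norm\beta^2\leq16H^2/G\leq1/4$. The numbers $u_g=(1-\ip{\beta}{\xi(U_g)})/G$ are therefore at least $1/(2G)$. Let $w_g=u_g/\sum_{g'}u_{g'}$. Since $\sum_gu_g\xi(U_g)=\bar\xi-\Sigma\beta=0$, we have $\omega_q=0$ for $1\leq q\leq Q$.

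For $q>Q$, put $A_0=\frac1G\sum_g\pi_q(U_g)$ and $A_j=\frac1G\sum_g\xi_j(U_g)\pi_q(U_g)$ for $1\leq j\leq H$. Before conditioning on $\mathcal E$, each of these is an average of independent matrices of mean zero, and $\EE\norm{A_j}_F^2=h_q/G$ for $0\leq j\leq H$. On $\mathcal E$, the Cauchy--Schwarz inequality gives
\[
\Big\lVert\sum_gw_g\pi_q(U_g)\Big\rVert_F^2
\leq4\Big\lVert A_0-\sum_{j=1}^H\beta_jA_j\Big\rVert_F^2
\leq5\Big(\norm{A_0}_F^2+\frac1H\sum_{j=1}^H\norm{A_j}_F^2\Big).
\]
The right side has mean $10h_q/G$, and conditioning on $\mathcal E$ at most doubles it.
\end{proof}

\subsection{Sparse signals that look like noise}

\begin{definition}\label{def:move}
A \emph{move} transforms a sequence of $T$ unit vectors as follows.
\begin{enumerate}[label=(\arabic*)]
\item Independently draw $(U_g,w_g)_g$ from Lemma \ref{lem:design}, a Haar matrix $V$, and a uniform $u\in\Sph$. The atoms of the move are $d_g=VU_gu$ for $g\leq G$.
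\item Choose a uniform set of $M$ indices. For each chosen $t$, independently draw $g$ with probabilities $(w_g)_g$, and draw $r$ from the $\chi_n$ distribution. Replace $x_t$ by
\[
\frac{rx_t+\alpha d_g}{\norm{rx_t+\alpha d_g}}.
\]
\end{enumerate}
Let $\HH_j$ be the law of white noise after $j$ independent moves.
\end{definition}

\begin{proposition}\label{prop:onemove}
Under Assumption \ref{ass:BPC}, the acceptance probabilities of any randomized polynomial time test under $\HH_0$ and $\HH_1$ differ by less than $\zeta\coloneqq M/(n^2T)$ for all large $n$.
\end{proposition}

\begin{proof}
Let $F(x_1,\dots,x_T)\in[0,1]$ be the acceptance probability. Both laws are invariant under permutations of the vectors and under a common orthogonal map. By applying these at random, we may assume that $F$ is invariant as well.

\smallskip\noindent\textsf{The reduction.}
Given $Z\in\R^{n\times N}$, let $z_1',\dots,z_N'$ be the columns of $\rho Z+\sqrt{1-\rho^2}\,W'$, where $W'$ is a fresh Gaussian matrix. Draw $(U_g,w_g)_g$ and two Haar matrices $V,V'$. Given these, draw independent indices $g_1,\dots,g_N$ with probabilities $(w_g)_g$. Put
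\[
O_t=VU_{g_t}V',\qquad x_t=O_tz_t'/\norm{z_t'}\qquad(t\leq N).
\]
Append $T-N$ independent uniform unit vectors, permute the sequence at random, and run the test. Let $\psi(Z)$ be the resulting acceptance probability.

If $Z\sim\GG_0$, the sequence has law $\HH_0$. Now let $Z\sim\GG_{\rho^2/2}$. Then $z_t'$ is a standard Gaussian vector, shifted by $\alpha v$ when $t\in B$, where $v=\one_A/\sqrt a$. Given $A$, $B$ and all the $O_t$, the rotated Gaussian parts are still independent standard Gaussian vectors. Each is the product of a uniform unit vector and an independent $\chi_n$ radius. The rotated shift is $\alpha VU_{g_t}u$, where $u=V'v$ is uniform. Thus the sequence has law $\HH_1$.

By Lemma \ref{lem:amplify}, it remains to show that $\psi$ has standard deviation at most $\zeta/8$ under $\GG_0$.

\smallskip\noindent\textsf{Decomposition of the test.}
Under $\HH_0$, write the orthogonal Hoeffding decomposition
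\[
F=\EE F+\sum_{k\geq1}\ \sum_{|I|=k}F_k(x_I),\qquad\sum_{k\geq1}\binom Tk\norm{F_k}_{L^2}^2\leq1.
\]
Each $F_k$ has mean zero in each argument and is invariant under a common orthogonal map. In particular, $F_1=0$. Averaging over the appended vectors leaves only the sets $I\subset\{1,\dots,N\}$.

Since $\binom Nk/\binom Tk\leq(N/T)^k$, the remaining terms with $k\geq3$ have total $L^2$ norm at most $(N/T)^{3/2}=1/T$. Taking the conditional expectation given $Z$ does not increase this norm.

\smallskip\noindent\textsf{The pair terms.}
By invariance, $F_2(x,y)=\sum_{q\geq1}\nu_q\ip{Y_q(x)}{Y_q(y)}$ for some real numbers $\nu_q$. Put $S_q=\sum_gw_g\pi_q(U_g)$. For $s\neq t$ and fixed unit vectors $x,y$, Schur's lemma gives
\begin{align*}
\EE\,\ip{Y_q(O_sx)}{Y_q(O_ty)}
&=Y_q(x)^\top\,\EE\big[\pi_q(V')^\top S_q^\top S_q\,\pi_q(V')\big]\,Y_q(y)\\
&=\omega_q\ip{Y_q(x)}{Y_q(y)}.
\end{align*}
The pair $\{s,t\}$ therefore contributes $(\OU_\rho\Phi)(z_s,z_t)$ to $\psi$, where $z_s,z_t$ are columns of $Z$ and
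\[
\Phi(z,\tilde z)=\sum_{q>Q}\nu_q\omega_q\big\langle Y_q(z/\norm z),\,Y_q(\tilde z/\norm{\tilde z})\big\rangle.
\]
By Lemma \ref{lem:design}, $\norm\Phi_{L^2}\leq(20/G)\norm{F_2}_{L^2}$.

A monomial in $(z,\tilde z)$ of degree at most $2Q$ has degree at most $Q$ in one of the two vectors. Integrating over the direction of that vector shows that the monomial is orthogonal to $\Phi$. Hence $\norm{\OU_\rho\Phi}_{L^2}\leq\rho^{2Q}\norm\Phi_{L^2}$. Also, $\OU_\rho\Phi$ has mean zero in each argument, so distinct pairs make orthogonal contributions. Their sum has norm at most
\[
\frac{20\rho^{2Q}}{G}\left(\binom N2\Big/\binom T2\right)^{1/2}
\leq\frac{20\rho^{2Q}N}{GT}=20\,n^{b+4-2\kappa Q}\,\zeta\leq\frac{20\zeta}{n}.
\]
Finally, $1/T\leq\zeta/n$ because $M\geq n^3$. The standard deviation of $\psi$ is thus at most $21\zeta/n\leq\zeta/8$.
\end{proof}

A move shrinks the previous value of each chosen signal on average. We need the following estimate for this effect.

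\begin{lemma}\label{lem:shrink}
Let $z$ be a standard Gaussian vector in $\R^n$, and let $e$ be a unit vector. Put $p=\norm z/\norm{z+\alpha e}$ and $\sigma=\alpha/\norm{z+\alpha e}$. For large $n$,
\[
\EE p^2\leq1-\frac{\alpha^2}{4n},\qquad\EE\sigma^2\leq\frac{\alpha^2}{n-2}.
\]
\end{lemma}

\begin{proof}
The variable $\norm{z+\alpha e}^2$ has the law $\chi^2_{n+2Y}$, where $Y$ is Poisson with mean $\alpha^2/2$. Recall that $\EE(\chi_k^2)^{-1}=1/(k-2)$ and $\EE(\chi_k^2)^{-2}\leq(k-4)^{-2}$. The first identity gives the bound on $\sigma$. Next, $\PP(Y<\alpha^2/4)\leq e^{-\alpha^2/16}$ and $\EE\norm z^4\leq(n+2)^2$. By the Cauchy--Schwarz inequality,
\[
\EE p^2\leq(n+2)\big(\EE(n-4+2Y)^{-2}\big)^{1/2}
\leq\frac{n+2}{n-4+\alpha^2/2}+2e^{-\alpha^2/32}.
\]
As $\alpha^2$ lies between a positive power of $n$ and $\sqrt n$, the right side equals $1-(1+o(1))\alpha^2/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pseudo}]
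Let $\ell=\lceil n^{1/2+9\kappa}\rceil\leq n$ and $L=\ell T/M$. The sampler applies $L$ moves to white noise. It collects the atoms of all moves in $D$. There are $LG\leq nTG/M=T/n^b$ of them, and we pad with zero columns to reach $K=T/n^b$.

To prove (ii), take any polynomial time test. Form a second test that draws $j$ uniformly from $\{0,\dots,L-1\}$, applies $j$ moves to its input, and runs the first test. By telescoping, the advantage of the first test between $\HH_L$ and $\HH_0$ is $L$ times that of the second between $\HH_1$ and $\HH_0$. By Proposition \ref{prop:onemove}, it is at most $L\zeta=\ell/n^2\leq1/n$.

To prove (i), fix $t$. The number $k$ of moves that choose $t$ is binomial with parameters $L$ and $M/T$, so it has mean $\ell$. Thus $k\leq2\ell\leq n^{1/2+\gamma}$, except with probability $e^{-\ell/3}$.

Condition on which moves choose $t$. The successive values of the signal satisfy $x^{(i)}=p_ix^{(i-1)}+\sigma_id^{(i)}$, where $d^{(i)}$ is the atom used. Every move has its own Haar matrix $V$, so $d^{(i)}$ is uniform and independent of the past. It follows that the pairs $(p_i,\sigma_i)$ are independent, with the law in Lemma \ref{lem:shrink}. Unrolling the recursion gives
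\[
x_t=\Big(\prod_{i\leq k}p_i\Big)x^{(0)}+\sum_{i\leq k}\Big(\sigma_i\prod_{i<j\leq k}p_j\Big)d^{(i)}.
\]
The atoms $d^{(i)}$ occupy distinct columns of $D$, and we let $f_t$ hold their coefficients. It has at most $k$ nonzero entries, and
\[
\EE\norm{f_t}^2\leq\frac{\EE\sigma^2}{1-\EE p^2}\leq\frac{4n}{n-2}\leq5.
\]
For the residual, averaging over $k$ gives
\[
\EE\norm{x_t-Df_t}^2\leq\Big(1-\frac MT\cdot\frac{\alpha^2}{4n}\Big)^L
\leq\exp\Big(-\frac{\ell\alpha^2}{4n}\Big)\leq\exp(-n^\kappa/16).
\]
Since $\kappa>\gamma/20$, Markov's inequality and a union bound over $t$ complete the proof.
\end{proof}

\subsection{The cost of encoding white noise}

\begin{lemma}\label{lem:noise}
Let $x_1,\dots,x_T$ be white noise. With probability at least $1-(10/T)^n$, every dictionary $D$ with at most $T/(4n)$ atoms and all codes $(f_t)_t$ satisfy
\[
\avg\norm{x_t-Df_t}+4\sqrt{\frac{\log T}{n}}\;\avg\norm{f_t}_1\geq\frac34.
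\]
\end{lemma}

\begin{proof}
Put $\tau=4\sqrt{(\log T)/n}$. For a fixed unit vector $v$ we have $\EE\exp(s\ip v{x_t})\leq\exp(s^2/(2n))$. Hence a fixed signed sum $y$ of $n$ distinct samples satisfies $\PP(\ip vy>n\tau/2)\leq e^{-n^2\tau^2/8}=T^{-2n}$. Take a union bound over a $1/2$-net of the sphere of size at most $5^n$, and over the at most $(2T)^n$ signed sums. With the stated probability, all these sums have norm at most $n\tau$.

On this event, each $d$ with $\norm d\leq1$ satisfies $|\ip d{x_t}|>\tau$ for fewer than $n$ indices $t$. Therefore at least $3T/4$ indices satisfy $\norm{D^\top x_t}_\infty\leq\tau$. For each of them,
\[
1=\ip{x_t}{x_t-Df_t}+\ip{D^\top x_t}{f_t}\leq\norm{x_t-Df_t}+\tau\norm{f_t}_1.
\]
Summing over these indices proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Theorem \ref{thm:pseudo} with $\gamma/8$ in place of $\gamma$, and with $b=c+2$. Append $I_n$ to its dictionary, and use these atoms to encode the residuals exactly. The dictionary now has $K=T/n^{c+2}+n$ atoms, and $n^cK\leq T/(4n)$ for large $n$.

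Since $\sqrt5/7<1/3$, Markov's inequality shows that the following holds with probability at least $2/3$. The conclusions on sparsity and residuals are valid, and the original codes have average Euclidean norm at most $7$. On this event the exact codes have average Euclidean norm at most $8$, and average $\ell_1$ norm at most
\[
\Lambda\coloneqq8n^{1/4+\gamma/16}\leq n.
\]

Suppose that an algorithm for task (i) or (ii) exists. With probability at least $1/3$, it returns on these data at most $n^cK$ atoms, and codes with average error at most $1/2$ and average $\ell_1$ norm at most
\[
\max\big\{n^{1/4-\gamma}\Lambda,\ \Lambda^{2-\gamma}\big\}\leq64\,n^{1/2-\gamma/8}.
\]
Consider the test that runs the algorithm for its allotted time and accepts if the output has these properties. Since $\log T=O(\log n)$, such an output makes the left side in Lemma \ref{lem:noise} at most $1/2+o(1)$. The test therefore accepts white noise with probability $o(1)$. This contradicts Theorem \ref{thm:pseudo}(ii).
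\end{proof}

\begin{remark}\label{rem:generallower}
The same instances exclude the ratio $n^{1/4-\gamma}$ for the penalty $\mathcal L_t(y)=\sqrt n\,\norm{x_t-y}^2$, and for the cost $J_\delta$ with $\delta=n^{-1/2}$. In both cases the optimum is at most $\Lambda$. An objective value of $O(n^{1/2-\gamma/8})$ bounds the average $\ell_1$ norm by the same quantity and forces the average error to be $o(1)$, so the test above applies. In particular, the exponent of $\delta$ in Theorem \ref{thm:upper}(ii) is optimal.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Convex duality yields an $O(n^{1/4})$ approximation to error constrained dictionary learning on arbitrary data, with $n+\lceil K\sqrt n\rceil$ atoms. Under the bipartite planted clique conjecture, no efficient algorithm lowers this exponent, even if it may multiply the number of atoms by any fixed power of $n$.

Three questions remain open. We do not know whether the ratio $O(n^{1/4})$ can be attained with $O(K)$ atoms and no extra error. We do not know whether a fixed but large power of $K$ atoms permits a better ratio. Finally, it would be desirable to base the lower bound on a worst case assumption.

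\end{document}
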